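# How Short Can a Value Interval Be in a Stochastic Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax value interval of Jiang and Huang has length zero when its value and weight classes are well specified and expectations are exact. Its implementation relies on a relaxation that loosens as the environment becomes stochastic. When the weights are only known to be bounded, this raises two questions:

(1) How much of the looseness can any method remove?
(2) Is the answer different for policy optimization?

We answer both for $n$ logged trajectories, with $n$ between polynomial and exponential in the horizon $H$. Suppose there are $A$ actions, the value class is realizable, the coverage coefficient $C$ is large, and the temporal-difference noise is at most $\sigma$. The shortest valid interval then has length

$$(1+o(1))\,\sigma H\,\psi^{-1}\!\left(\frac{\log C}{\log_A(n/C)}\right),$$

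where $\psi$ is the large-deviation rate of a fair coin. For $\log C\ll\log n$ this is $\sigma H\sqrt{2\log C\,\log A/\log n}$. In a subrange of the latter regime, the same quantity is the minimax suboptimality of offline policy optimization, even if every policy is covered. Without realizability, a hierarchy of multi-step intervals is unimprovable at each individual MDP.

## 1 Introduction

Off-policy evaluation (OPE) estimates the return of one policy from data logged by another. Jiang and Huang [1] enclose the return between two saddle values, computed over a class $\mathcal Q$ of value functions and a class $\mathcal W$ of importance weights. A natural choice of $\mathcal W$ is the box of all bounded nonnegative functions. It is well specified whenever the data cover the target policy, and it is the class with which their algorithms reduce to Rmax and Rmin.

In a large state space, however, the box cannot be searched without overfitting. The experiments in [1] also depart from the ideal program: they let the weight depend on the sign of the observed temporal difference (their App. G). This leaves two issues.

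- The relaxed objective charges for noise as if it were Bellman error. Their App. H observes the resulting looseness in a stochastic environment and calls for methods that avoid it. Do such methods exist for the box class?
- Their policy optimization experiments use objectives meant for nearly deterministic environments (App. K). How nearly deterministic must the environment be?

If each temporal difference of $Q^\pi$ is at most $\sigma$, one-step residuals give an interval of length about $\sigma H$. We show that trajectories allow a reduction by exactly the factor $\psi^{-1}(\log C/L)$, where $L=\log_A(n/C)$ (Sec. 4.2).

The reason is as follows. Importance sampling reveals the law of $L$ consecutive steps of the target policy, down to events of probability $1/C$. Coverage allows the target policy to live on a $1/C$ fraction of these runs. On the least favorable fraction, fair $\pm\sigma$ noise has average $\sigma\psi^{-1}(\log C/L)$. Our hard MDPs draw their noise $L$ steps in advance, so this bias persists through the episode and never appears in the data.

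The same mechanism gives an instance-by-instance result (Sec. 4.1) and the limit for policy optimization (Sec. 5).

**On the Setting.** We use finite horizons and a known behavior policy, two variants described in [1, App. M]. The sharp constants are asymptotic. As in other hardness results for function approximation, the state space of a hard instance grows with $n$.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has finite layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$ and $A\ge2$ actions. Each pair $(s,a)$ has a finitely supported joint law of the reward $r$ and next state $s'$, with $|r|\le B$. The target policy $\pi$ is deterministic. Its expected return is $J(\pi)=Q^\pi(s_0,\pi)$, where $q(s,\pi)$ abbreviates $q(s,\pi(s))$. Value functions vanish on $\mathcal S_H$.

**Data and Coverage.** The data are $n$ independent trajectories of the uniformly random policy. Let $\mu_h$ and $d^\pi_h$ be the laws of $s_h$ under that policy and under $\pi$. For $C>1$, we say $\pi$ is *$C$-covered* if $d_h^\pi\le C\mu_h$ for all $h<H$. The state-action weight of $\pi$ then lies in the box $[0,CA]^{\mathcal S\times\mathcal A}$.

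**Noise and Function Approximation.** We say $\pi$ is *$\sigma$-quiet* if, for every $(s,a)$,

$$|r+Q^\pi(s',\pi)-Q^\pi(s,a)|\le\sigma\quad\text{almost surely.}$$

Deterministic MDPs have $\sigma=0$. The class $\mathcal Q$ is finite, and its members are bounded by $B$ in absolute value. In Sec. 5, $\Pi$ is a finite class of deterministic policies. The confidence level is $1-\delta$.

**The Rate.** For $m\in[0,1]$ let

$$\psi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

This function is convex, satisfies $m^2/2\le\psi(m)\le m^2$, and has $\psi(m)\sim m^2/2$ at zero. Set $\psi^{-1}(y)=1$ for $y\ge\log2$. Then $\psi^{-1}$ is concave and $\psi^{-1}(y)\ge\min\{1,\sqrt y\}$. Define

$$L=\log_A(n/C),\qquad \Gamma=\sigma H\,\psi^{-1}\!\left(\frac{\log C}{L}\right).$$

Asymptotic statements refer to the following regime, in which $H$ and $L$ both diverge.

**Assumption 1.** $A$ and $\delta$ are fixed, $n>C\to\infty$, $\log H=o(L)$ and $\log n=o(H)$. Also $0<\sigma\le B$, and $B/\sigma$, $\log|\mathcal Q|$ and $\log|\Pi|$ are at most polynomial in $H$.

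## 3 Related Work

**Hardness under Realizability and Coverage.** Foster et al. [2] proved that these two assumptions do not suffice for sample-efficient offline RL. Closest to our work, Jia et al. [3] proved an exponential lower bound for OPE from trajectories. Liu et al. [4] give a lower bound for policy optimization under partial coverage. These results show that worst-case instances are hard. They do not say what accuracy is attainable at a given noise level, and to our knowledge neither the rate nor the constant in $\Gamma$ was known. Our device of hiding latent states in a random partition (Lemma 7) comes from [2, 3], and the idea goes back to Robins and Ritov [5].

**Positive Results.** The error can be driven to zero under pushforward coverage [6], with a statistically small realizable weight class [1, 7], or under coercivity [8]. We assume none of these. The bias of single-sample residuals is classical [9], and Saleh and Jiang [10] study their use in deterministic environments.

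**Multi-step Methods.** Importance sampling over several steps appears in [11, 12], and Biswas et al. [13] mix one-step and two-step residuals. Our upper bounds use it to estimate the tail of a multi-step residual.

**Sensitivity Analysis and Foresight.** Optimizing over bounded reweightings that conserve flow is familiar from confounding-robust OPE [14]. Potentials that see future noise recall information relaxations [15]. Here there is no confounding, and the sample size determines the amount of foresight.

## 4 The Multi-step Value Intervals

We first assume coverage alone and then add a realizable $\mathcal Q$. Longer proofs are in Apps. A and B.

### 4.1 The Shortest Interval under Coverage Alone

**Derivation of the Interval.** Fix $\ell\ge1$, and pad the episode with deterministic zero-reward steps after time $H$. The *window* at time $h$ is

$$\omega_h=(s_h,r_h,s_{h+1},\dots,r_{h+\ell-1},s_{h+\ell}).$$

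Let $x_h$ be the same record with $\ell-1$ steps, so that $\omega_h$ determines $x_h$ and $x_{h+1}$. Let $\bar\mu_h$ be the law of $\omega_h$ when $s_h\sim\mu_h$ and $\pi$ is followed. Expectations under $\bar\mu_h$ can be estimated with importance weights at most $A^\ell$.

Put $h_0=\lceil\log_AC\rceil$ and suppose $h_0<H$. A *potential* $f$ is a real function of the $x_h$ that vanishes at time $H$. Write $\mathrm{td}_h(f)=r_h+f(x_{h+1})-f(x_h)$, and define

$$\mathrm{UB}_\ell=\inf_f\Big\{\mathbb E_\pi\Big[\sum_{h<h_0}r_h+f(x_{h_0})\Big]+C\sum_{h=h_0}^{H-1}\mathbb E_{\bar\mu_h}\big[\mathrm{td}_h(f)_+\big]\Big\}.\tag{1}$$

Define $\mathrm{LB}_\ell$ in the same way, with a supremum and with $-(-\mathrm{td}_h(f))_+$ in the last expectation. The first term needs importance weights at most $A^{h_0+\ell-1}\le CA^\ell$. For $\ell=1$, the second term is the relaxed objective of [1] with weights in a box.

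A *flow* is a sequence of window distributions $\nu_0,\dots,\nu_{H-1}$ such that:

- (F1) for $h<h_0$, $\nu_h$ is the law of $\omega_h$ under $\pi$;
- (F2) $\nu_{h-1}$ and $\nu_h$ give $x_h$ the same law;
- (F3) $\nu_h\le C\bar\mu_h$ for $h\ge h_0$.

Its value is $\sum_h\mathbb E_{\nu_h}[r_h]$.

**Lemma 1 (Duality).** *If $\pi$ is $C$-covered, then $\mathrm{UB}_\ell$ and $\mathrm{LB}_\ell$ are the largest and smallest values of a flow, and optimal potentials exist. In particular, $\mathrm{LB}_\ell\le J(\pi)\le\mathrm{UB}_\ell$.*

*Proof.* The true window laws form a flow of value $J(\pi)$, so the finite linear program is feasible and bounded. Attach multipliers $f(x_h)$ to (F2) for $h\ge h_0$. The Lagrangian is the first term of (1) plus $\sum_{h\ge h_0}\sum_\omega\nu_h(\omega)\,\mathrm{td}_h(f)$. Maximizing over $0\le\nu_h\le C\bar\mu_h$ gives the objective in (1), and strong duality applies. The minimum is treated symmetrically. ∎

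**Properties of the Interval.** Given an MDP $M$, let $M^N$ attach an independent uniform index from $\{1,\dots,N\}$ to every state after $s_0$. The indices affect nothing else. Call a procedure *valid* if its output contains $J(\pi)$ with probability at least $1-\delta$ in every MDP on this state space in which $\pi$ is $C$-covered.

**Theorem 2 (Optimality at every instance).** *Let $\pi$ be $C$-covered in $M$.*

*(a) Let $\eta>0$, $n\le\eta CA^\ell/(2H)$, and $N$ be large enough. On $M^N$, the output of every valid procedure contains $[\mathrm{LB}_\ell,\mathrm{UB}_\ell]$ with probability at least $1-2\delta-4\eta$.*

*(b) Let $U\ge HB$ bound both optimal potentials in absolute value, and let $0<\varepsilon\le U$. If $n\ge c\,CA^\ell H(U/\varepsilon)^2\log(4/\delta)$ for a universal constant $c$, then some valid procedure has output inside $[\mathrm{LB}_\ell-\varepsilon,\mathrm{UB}_\ell+\varepsilon]$ on $M^N$, with probability at least $1-\delta$.*

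Up to the displayed factors, $CA^\ell$ trajectories therefore buy level $\ell$ of the hierarchy and nothing more. The procedure in (b) takes the potentials as input. The bound in (a) holds even for a procedure designed with full knowledge of $M$.

### 4.2 The Shortest Interval for Well-specified $\mathcal Q$

**Derivation of the Interval.** For $\ell\le H$, cut the episode into $K=\lceil H/\ell\rceil$ consecutive segments of at most $\ell$ steps. If segment $i$ runs from time $t$ to time $t'$, let

$$\Delta_i(q)=r_t+\dots+r_{t'-1}+q(s_{t'},\pi)-q(s_t,\pi).$$

Let $\mathbb E_i$ denote expectation when $s_t\sim\mu_t$ and $\pi$ is followed. Set

$$m=\psi^{-1}\!\Big(\frac{\log C}{\ell}\Big),\qquad\theta=\sigma\ell m,\qquad G(q)=C\sum_i\mathbb E_i\big[(|\Delta_i(q)|-\theta)_+\big].$$

Telescoping and coverage give, for every $q$,

$$|J(\pi)-q(s_0,\pi)|=\Big|\sum_i\mathbb E_\pi[\Delta_i(q)]\Big|\le K\theta+G(q).\tag{2}$$

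Let $\hat G(q)$ be the importance-sampling estimate of $G(q)$. Put

$$\iota=\log\frac{2|\mathcal Q|}{\delta},\qquad\tau=\frac{24HBCA^\ell\iota}{n},\qquad R=K\theta\Big(1+\frac3{\log C}\Big)+4\tau.$$

Say that $q$ *survives* if $\hat G(q)\le\frac{3K\theta}{2\log C}+\tau$. Let $q_-$ and $q_+$ be the smallest and largest values of $q(s_0,\pi)$ among survivors. Output

$$[q_-,\,q_+]\cap[q_+-R,\;q_-+R].\tag{3}$$

**Theorem 3 (Validity and length).** *Suppose $\pi$ is $C$-covered and $\sigma$-quiet, and $Q^\pi\in\mathcal Q$. With probability at least $1-\delta$, interval (3) contains $J(\pi)$. Its length is at most $R$. Under Assumption 1, a suitable $\ell$ gives $R\le(1+o(1))\Gamma$.*

**Theorem 4 (Matching lower bound).** *Under Assumption 1 with $B\ge2\sigma H$, there are a class $\mathcal Q$ of two functions and two distributions over MDPs satisfying the hypotheses of Theorem 3, such that:*

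- *$J(\pi)=0$ under the first, and $J(\pi)$ is a constant at least $(1-o(1))\Gamma$ under the second;*
- *the two laws of the data are within $o(1)$ in total variation.*

An interval valid on these instances must contain both values with probability at least $1-2\delta-o(1)$. So for $\delta<1/2$, the minimax length is $(1+o(1))\Gamma$.

**Remark 1 (Point estimates).** The midpoint of (3) has error at most $(\frac12+o(1))\Gamma$. By Theorem 4, no estimator improves the constant $\frac12$.

**Remark 2 (Sample complexity).** Fix $m\in(0,1)$ and let $\log H\ll\log C\ll H$. An interval of length $m\sigma H$ requires, and is obtained from,

$$n=C^{\,1+(\log A)/\psi(m)+o(1)}$$

trajectories. Every constant-factor reduction of the one-step length is thus available at a cost polynomial in $C$, and this is the exact degree.

**Remark 3 (Bounded coverage).** If $C\ge456$ is fixed and the rest of Assumption 1 holds, the minimax length is $\Theta(\sigma H/\sqrt{\log n})$. See the end of App. B.

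## 5 On Policy Optimization with Full Data Coverage

Jiang and Huang's pessimistic algorithm assumes that the value function of every policy in $\Pi$ is realizable. Their optimistic algorithm needs this only for the comparator, and it either competes with the comparator or explores [1, Props. 10 and 11]. When all policies are covered, nothing is left to explore. We ask how well one can then compete.

Apply the test of Sec. 4.2 to every pair $(\pi,q)\in\Pi\times\mathcal Q$, with $|\Pi||\mathcal Q|$ in place of $|\mathcal Q|$. Let $(\hat\pi,\hat q)$ be the surviving pair with the largest $q(s_0,\pi)$.

**Proposition 5 (Guarantee).** *Suppose all policies in $\Pi$ are $C$-covered. With probability at least $1-\delta$, $J(\hat\pi)\ge J(\pi)-R$ for every $\sigma$-quiet $\pi\in\Pi$ with $Q^\pi\in\mathcal Q$.*

*Proof.* By the proof of Theorem 3, each such $(\pi,Q^\pi)$ survives, and each surviving pair predicts its return to within $R$. Hence $J(\hat\pi)\ge\hat q(s_0,\hat\pi)-R\ge J(\pi)-R$. ∎

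The resulting suboptimality $(1+o(1))\Gamma$ cannot be reduced, even under much stronger hypotheses.

**Theorem 6 (Lower bound with all policies covered).** *Suppose Assumption 1 holds with $B\ge6\sigma H$, and also $\log H\ll\log C\ll\log n$ and $(\log n)^3=O(H)$. For every $\varepsilon>0$ and all large $H$, there are classes $\Pi,\mathcal Q$ of size $O_{\varepsilon,A}(1)$ and a family of MDPs in which:*

- *every policy, including history-dependent ones, is $C$-covered;*
- *$\Pi$ contains an optimal policy;*
- *each $\pi\in\Pi$ is $\sigma$-quiet and has $Q^\pi\in\mathcal Q$.*

*On some member of the family, any algorithm outputs a policy that is at least $(1-\varepsilon)\Gamma$-suboptimal with probability at least $1-\varepsilon$. In this regime, Theorem 4 also holds with every policy covered.*

Here $\Gamma=(1+o(1))\,\sigma H\sqrt{2\log C\,\log A/\log n}$, and the algorithm may output a policy outside $\Pi$. A finite-sample version of the optimal-or-explore guarantee for the box class must therefore allow this much slack. The proof is in App. C.

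## 6 Conclusions and Open Problems

When the weights are only known to be bounded, the looseness observed in [1] can be reduced, but only at the rate $1/\sqrt{\log n}$. Multi-step residuals attain the best constant for evaluation and for optimization. We leave three questions open.

- What replaces $\Gamma$ when only the conditional variance of the noise is bounded?
- What is the exact length when $\log n$ is proportional to $H$?
- Does the exponent in Remark 2 change when every policy is covered? Theorem 6 does not reach that regime.

## Broader Impact

This work is theoretical. It indicates that a narrow interval reported for a noisy environment rests on assumptions beyond realizability and coverage, which users should identify before relying on it.

## A Proofs of Section 4.1

### A.1 Hiding latent states

A *latent model* is a finite MDP with a layer-preserving map $\varphi$ from its states onto a *visible* space $\mathcal S$. Policies and functions on $\mathcal S$ act through $\varphi$. The *visible law* is the law of a uniform-policy trajectory after applying $\varphi$.

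To *lift* a latent model, split each set $\{s\}\times\{1,\dots,N\}$, $s\ne s_0$, into nearly equal cells, one for each $z\in\varphi^{-1}(s)$. A state in cell $z$ behaves as $z$ does, and moves to a uniform element of the cell of the next latent state. The start $s_0$ remains a single state. If the initial latent state is random, it is drawn when the first action is taken.

Lifting preserves $J(\pi)$. It also preserves coverage bounds, because all occupancies are uniform within cells. If $Q^\pi$ depends only on the visible state, then every lift has this same $Q^\pi$ and the same noise bound, whatever the split.

**Lemma 7.** *Choose the split uniformly at random. As $N\to\infty$, the total variation distance between the following tends to zero: (i) $n$ trajectories of the lift; (ii) $n$ trajectories from the visible law, with independent uniform indices attached.*

*Proof.* Condition on the latent trajectories. If all fibers of $\varphi$ have size at most $F\le N$, each cell has at least $N/(2F)$ elements. In either experiment, some indexed state occurs twice with probability at most $F(nH)^2/N$. Given no repetition, both index laws are invariant under permuting the indices of each visible state. Both are therefore uniform on the assignments without repetition. ∎

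### A.2 Forging a flow

**Lemma 8.** *Let $\nu$ be a flow for an MDP $M$. There is a latent model over the states of $M$ in which $\pi$ is $C$-covered and $J(\pi)$ is the value of $\nu$. Its visible law is within $2H/(CA^\ell)$ of the trajectory law of $M$.*

*Proof.* Let $c_h=\min\{C,A^h\}$. Then $\nu_h\le c_h\bar\mu_h$ for all $h$, by (F3) for $h\ge h_0$ and by (F1) and $d_h^\pi\le A^h\mu_h$ for $h<h_0$. Write $\nu_h(x)$ and $\bar\mu_h(x)$ for the marginals of $x_h$.

*Construction.* For $h<H$, a latent state is a pair $(x,e)$. Here $x$ is an $(\ell-1)$-step record that $\pi$ can generate from a state of $\mathcal S_h$, and $e\in\{0,1\}$ is a flag. The visible state is the first state of $x$. We arrange that, under the uniform policy,

$$P_h(x,1)=\frac{\nu_h(x)}{c_h},\qquad P_h(x,0)=\bar\mu_h(x)-\frac{\nu_h(x)}{c_h}.\tag{4}$$

The initial latent state is drawn from (4). It is flagged, since $c_0=1$ and $\nu_0=\bar\mu_0$.

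Let $T(\omega\mid x)$ extend $x$ by one step of $\pi$ in $M$, and set

$$T_1(\omega\mid x)=\frac{\nu_h(\omega)}{\nu_h(x)},\qquad T_0(\omega\mid x)=\frac{\bar\mu_h(\omega)-\nu_h(\omega)/c_h}{\bar\mu_h(x)-\nu_h(x)/c_h}.$$

Use $T$ wherever a denominator vanishes. The dynamics are as follows.

- The action of $\pi$ extends $x$ to a window using $T_e$. It emits the first reward, drops the first step, and keeps the flag.
- Any other action draws $(r,s')$ from $M$, draws a fresh record from $s'$ by running $\pi$ in $M$, and clears the flag.
- Afterwards, an unflagged state becomes flagged with a probability that depends only on its layer and record.

We choose this probability inductively. If (4) holds at time $h$, then

$$P_h(x,1)T_1(\omega\mid x)+P_h(x,0)T_0(\omega\mid x)=\bar\mu_h(x)\,T(\omega\mid x).\tag{5}$$

Hence the next record has law $\bar\mu_{h+1}(x)$. By (F2), the flagged mass carried to $x$ is

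$$\frac{\nu_{h+1}(x)}{Ac_h}\le\frac{\nu_{h+1}(x)}{c_{h+1}}\le\bar\mu_{h+1}(x).$$

So some flagging probability restores (4) at time $h+1$.

*Value and coverage.* Under $\pi$ the flag stays on, and the window at time $h$ has law $\nu_h$. This gives the stated value. The occupancy of $(x,1)$ is $\nu_h(x)=c_hP_h(x,1)\le CP_h(x,1)$.

*Visible law.* For $h<h_0$, (F1) gives $T_0=T_1=T$. For $h\ge h_0$, (5) gives $P_h(x,1)(T_1-T)=-P_h(x,0)(T_0-T)$. Therefore

$$\sum_{x,e}P_h(x,e)\,\mathrm{TV}\big(T_e(\cdot\mid x),T(\cdot\mid x)\big)\le2\sum_xP_h(x,1)=\frac2C.$$

Compare with the model that always extends by $T$. That model merely draws the steps of $\pi$ in advance, so its visible law is that of $M$.

Couple the two models with the same actions. While their records agree, couple the extensions maximally. While their visible states agree, use the same draws after any deviation from $\pi$, which makes the records agree again.

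The visible trajectories can differ only if, at some time $h$, equal records receive different extensions and the added step is later played. Playing it requires $a_h,\dots,a_{h+\ell-1}$ all to follow $\pi$. For each $h$ this has probability at most $(2/C)A^{-\ell}$. Sum over $h$. ∎

### A.3 Proof of Theorem 2

(a) Apply Lemma 8 to a flow of value $\mathrm{UB}_\ell$, and lift with a random split. Every resulting MDP is $C$-covered, so a valid procedure contains $\mathrm{UB}_\ell$ with probability at least $1-\delta$. By Lemmas 7 and 8, for large $N$ the data law is within $2\eta$ of that of $M^N$. Repeat for $\mathrm{LB}_\ell$ and take a union bound.

(b) We use a consequence of Bernstein's inequality. Let $\hat Y$ average $n$ independent copies of $Y\in[0,Y_{\max}]$. For $\alpha\in(0,1]$ and $\iota>0$, with probability at least $1-2e^{-\iota}$,

$$|\hat Y-\mathbb EY|\le\sqrt{\frac{2Y_{\max}\,\iota\,\mathbb EY}{n}}+\frac{2Y_{\max}\iota}{3n}\le\alpha\,\mathbb EY+\frac{2Y_{\max}\iota}{\alpha n}.\tag{6}$$

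Take the optimal $f$ in (1). Let it ignore indices, and extend it by zero to other records. Add $2U$ inside the first expectation of (1), and let $Y$ be the single-trajectory importance-sampling estimate of the resulting objective. Then $0\le Y\le Y_{\max}:=7HUCA^\ell$.

By Lemma 1, $J(\pi)\le\mathbb EY-2U$ in every covered MDP. Set $\iota=\log(4/\delta)$, $\alpha=\varepsilon/(24U)$ and $t=2Y_{\max}\iota/(\alpha n)$. By (6), $(\hat Y+t)/(1-\alpha)-2U$ is an upper bound on $J(\pi)$ with probability at least $1-\delta/2$.

On $M^N$ we have $\mathbb EY=\mathrm{UB}_\ell+2U\le3U$. On the same event, the bound is then at most $\mathrm{UB}_\ell+12\alpha U+4t$. This is at most $\mathrm{UB}_\ell+\varepsilon$ for the stated $n$. The lower endpoint is symmetric. ∎

## B Proofs of Section 4.2

### B.1 Proof of Theorem 3

We first show that $G(Q^\pi)\le K\theta/\log C$. Under $\mathbb E_i$, $\Delta_i(Q^\pi)$ is a sum of at most $\ell$ martingale differences bounded by $\sigma$. If $m=1$, this gives $G(Q^\pi)=0$.

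If $m<1$, take $\lambda=\operatorname{artanh}(m)/\sigma\ge m/\sigma$. For either sign,

$$\mathbb E_i\,e^{\lambda(\pm\Delta_i-\theta)}\le e^{-\lambda\theta}\cosh(\lambda\sigma)^\ell=e^{-\ell\psi(m)}=1/C.$$

Since $y_+\le e^{\lambda y}/(e\lambda)$ and $\ell m^2\ge\ell\psi(m)=\log C$,

$$G(Q^\pi)\le\frac{2K}{e\lambda}\le\frac{K\sigma}m=\frac{K\theta}{\ell m^2}\le\frac{K\theta}{\log C}.$$

Next, $|\Delta_i(q)|\le3\ell B$ and $K\ell\le2H$. Each trajectory therefore contributes a number in $[0,6HBCA^\ell]$ to $\hat G(q)$. By (6) with $\alpha=1/2$, with probability at least $1-\delta$,

$$|\hat G(q)-G(q)|\le G(q)/2+\tau\quad\text{for all }q\in\mathcal Q.$$

On this event $Q^\pi$ survives, and every survivor has $G(q)\le3K\theta/\log C+4\tau$. By (2), every survivor satisfies $|q(s_0,\pi)-J(\pi)|\le R$. So $J(\pi)$ lies in both intervals of (3). Their lengths sum to $2R$, so the intersection has length at most $R$.

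Finally, take $\ell=\lfloor\log_A(n\sigma/(CHB\iota))\rfloor$. Under Assumption 1, $\ell=(1-o(1))L=o(H)$. Concavity of $\psi^{-1}$ gives $K\theta\le(1+o(1))\Gamma$. Also $\tau\le24\sigma$, whereas $\Gamma\ge\sigma\sqrt H$ eventually. ∎

### B.2 Two ingredients

Let $S_b$ be a sum of $b$ independent fair signs.

**Lemma 9.** *As $b,x\to\infty$, there is an integer $j\in[1,b]$ with $\Pr(S_b\ge j)\ge e^{-x}$ and $j/b\ge(1-o(1))\,\psi^{-1}(x/b)$.*

*Proof.* Fix $\alpha\in(0,1)$ and put $m=(1-\alpha)\psi^{-1}(x/b)$. Convexity gives $b\psi(m)\le(1-\alpha)x$. Also $bm^2\ge(1-\alpha)^2\min\{b,x\}\to\infty$.

Let $j=\lceil(1-\alpha)mb\rceil$. For independent signs of mean $m$, Chebyshev's inequality shows that the sum is at least $j$ with probability $t\to1$. The KL divergence of these signs from fair ones is $b\psi(m)$. By data processing,

$$t\log\frac1{\Pr(S_b\ge j)}-\log2\le(1-\alpha)x.$$

Thus $\Pr(S_b\ge j)\ge e^{-x}$ eventually. Let $\alpha$ tend to zero slowly. ∎

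A *forged block* is a string of $b$ signs drawn uniformly among those with sum at least $j$. Its density relative to a fair block is at most $1/p$, where $p=\Pr(S_b\ge j)$.

**Resets.** In the walks below, the target plays action 1. Every other action at time $h$ is a *reset*, which moves the position to a draw from a prescribed law $\rho_{h+1}$.

To keep resets noiseless, their destination is drawn on entering layer $h$, independently of everything else, and is displayed as part of the visible state. This label multiplies the occupancy of every policy by the same factor, so we omit it from the notation. At every time $h\ge1$, the uniform policy has just reset with probability at least $1/2$.

### B.3 Proof of Theorem 4

Fix an integer $g\ge1$, and set

$$\ell=\lceil\log_A(nH^2/C)\rceil,\quad I=\lceil\log_A(nH^2)\rceil+1,\quad b=\lceil\ell/g\rceil,\quad K=\Big\lfloor\frac{H-3I-1}b\Big\rfloor.$$

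Then $\ell\sim L$ and $Kb\sim H$. Take $j$ from Lemma 9 with $x=\log(C/4)/(g+1)$, so that $p^{-(g+1)}\le C/4$. Put $k=jK$. Concavity of $\psi^{-1}$ gives

$$\sigma k\ge(1-o(1))\,\frac g{g+1}\,\Gamma.\tag{7}$$

**The fair walk.** This MDP has horizon $H-I$. It consists of $I$ idle steps, $K$ blocks of $b$ active steps, at least $I$ further idle steps, and a final step.

The position $y$ starts at $0$, and $|y|\le h$ in layer $h$. On an active step with $y<k$, action 1 adds a fair sign to $y$. On all other steps it leaves $y$ unchanged. The final step pays $\sigma y$ for any action, and all other rewards are zero. Since $y$ is a martingale under $\pi$, we have $Q^\pi(y,\pi)=\sigma y$, and $\pi$ is $\sigma$-quiet.

Consider driving the walk by $K$ independent forged blocks instead. It then reaches $k$ with certainty. Let $\rho_h$ be the law of $y_h$ when the blocks completed by time $h$ are forged and the others are fair. After the active steps, $\rho_h$ is the point mass at $k$. Any reset in the last $I$ idle steps therefore sets $y=k$ for good. Under the uniform policy,

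$$\Pr(\text{final position}\ne k)\le A^{-I}.\tag{8}$$

**The forged walk.** Let $\nu_h$ be the law of the window $\omega_h$ when all blocks are forged. We claim that $\nu$ is a flow for the fair walk with coefficient $C/2$.

Condition (F2) is automatic. Condition (F1) holds because $h_0+\ell-1\le I$, so the early windows are idle.

For (F3), a window meets at most $g+1$ blocks. Making these blocks fair costs a density factor of at most $p^{-(g+1)}$. It produces a fair window started from $\rho_h$, and $\mu_h\ge\rho_h/2$. Hence

$$\nu_h\le2p^{-(g+1)}\bar\mu_h\le(C/2)\,\bar\mu_h.$$

Apply Lemma 8, and then overwrite the final reward by $\sigma k$ in every state. Call the result the *forged walk*. In it, $\pi$ is $(C/2)$-covered, and $Q^\pi$ is the constant $\sigma k$. By Lemma 8 and (8), its visible law is within $4/(nH)+A^{-I}$ of that of the fair walk.

Both walks have *mirrored* versions, in which the final reward $r$ becomes $\sigma k-r$. The mirrored fair walk has initial value $\sigma k$. The mirrored forged walk has constant value $0$.

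**Two worlds.** An episode begins with a corridor of $I$ zero-reward steps, each with one visible state. A latent bit decides whether the corridor leads to branch 1 or branch 2, and the branch is visible once entered.

| World | Branch 1 | Branch 2 | Initial value of each branch |
|---|---|---|---|
| Low | fair | mirrored forged | $0$ |
| High | forged | mirrored fair | $\sigma k$ |

The bit initially points to the forged branch. Any deviation from $\pi$ in the corridor redraws it uniformly. We check the hypotheses of Theorem 3.

- *Realizability.* In each world, both branches have the same initial value, so $Q^\pi$ does not depend on the bit. It is constant on the forged branch. It is thus a function of the visible state and action, bounded by $2\sigma H$. Let $\mathcal Q$ consist of these two functions.
- *Noise.* Temporal differences vanish outside the fair branch, and are at most $\sigma$ inside it.
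- *Coverage.* Under $\pi$, the bit always points to the forged branch. Under the uniform policy it does so with probability at least $1/2$. Hence $\pi$ is $C$-covered.

Take as reference the MDP that chooses a branch uniformly and runs fair walks in both, mirrored in branch 2. The corridor has no deviation with probability $A^{-I}$. So each world's visible law is within $4/(nH)+2A^{-I}=o(1/n)$ of the reference.

Lift both worlds with random splits and a large common $N$. By Lemma 7, their data laws are within $o(1)$ of each other. Their returns are $0$ and $\sigma k$. Letting $g$ grow slowly in (7) completes the proof. ∎

**Proof of Remark 3.** The upper bound follows from Theorem 3 and $m\le\sqrt{2\log C/\ell}$. For the lower bound, use $g=1$ and $j=\lceil\sqrt b/2\rceil$ above. Since $\mathbb ES_b^4\le3b^2$, the Paley–Zygmund inequality gives $p\ge3/32$. Thus $p^{-2}\le C/4$ for $C\ge456$, and $k\ge(1-o(1))H/(2\sqrt L)$. ∎

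## C Proof of Theorem 6

In App. B the fair branch contains uncovered states. We now make the walk drift under every policy.

Fix integers $g,d\ge1$, and set

$$\ell=\lceil\log_A(nH^2)\rceil,\quad b=\lceil\ell/g\rceil,\quad\kappa=\frac1{(g+2)b},\quad Z=(4H+1)^2,\quad T=H-d-1.$$

Take $j$ from Lemma 9 with $x=\log\big(C/(2e^2A^dHZ^2)\big)/(g+1)$. Then

$$2e^2A^dHZ^2\,p^{-(g+1)}\le C.\tag{9}$$

Define $a_h=k-(j/b-\kappa/2)h$, where $k$ is the largest even integer for which

$$\kappa a_T\le-\log(e^2nH^2Z).\tag{10}$$

In the stated regime, $\ell\sim L$, $x\sim\log C/(g+1)$, and eventually $j/b\ge b^{-1/2}$. Therefore $\kappa=o(j/b)$ and $\kappa^{-1}\log(e^2nH^2Z)=O((\log n)^2)=o(jH/b)$. It follows that $k\sim jH/b$ and $0<k\le H$, and (7) holds again.

**Arms.** An arm has $T$ moving steps, grouped into blocks of $b$, followed by a final step. Its position at time $h$ is an integer pair $(u,v)$ with $|u|,|v|\le k+h$, such that $D=u-v$ is even and nonnegative. There are at most $Z$ positions per layer. The start is $(k,0)$.

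During block $i$, a latent queue holds one sign for each remaining step of blocks $i,\dots,i+g$. Blocks may extend past the horizon. The queue is initially fair.

Action 1 consumes the first sign $\zeta$ and draws a fresh fair sign $\xi$. If it completes block $i$, it also appends a forged block $i+g+1$. The position stays fixed if $D=0$. Otherwise it moves according to the type of arm:

| Arm | Increment of $(u,v)$ | Final reward, for any action |
|---|---|---|
| High | $(\xi,\zeta)$ | $\sigma u$ |
| Low | $(-\zeta,\xi)$ | $\sigma v$ |

On moving steps, action 1 pays zero. A reset pays $-4\sigma H$ and redraws the whole queue fairly. The reset law $\rho_h$ is proportional to

$$\beta_h(u,v)=\begin{cases}1,&D=0,\\ \min\{1,e^{-\kappa(D-a_h)}\},&D>0.\end{cases}$$

The normalizing constant lies in $[1,Z]$.

Under action 1, the rewarded coordinate is a martingale regardless of the queue. The value is therefore $\sigma u$ in a high arm and $\sigma v$ in a low arm, and the noise is at most $\sigma$. Since $|u|,|v|\le2H$, the reset penalty makes action 1 optimal. The initial values are $\sigma k$ and $0$, and all action values are bounded by $6\sigma H$.

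**One run.** Consider a run that starts at time $t$, either at the beginning of the arm or just after a reset, and plays action 1 until time $h$. In both cases,

$$\mathbb E\big[e^{\kappa D_t}\mathbf 1\{D_t>0\}\big]\le Ze^{\kappa a_t}.$$

Let $P^\circ$ be the law of the run when the block containing step $h$ and the next $g$ blocks are made fair. The true law is at most $p^{-(g+1)}P^\circ$. Under $P^\circ$, the queue at time $h$ is uniform and independent of the position.

Under either law, all but at most $(g+2)b$ of the consumed signs belong to complete forged blocks. Their total is therefore at least $(j/b)(h-t)-2/\kappa$.

On $\{D_h>0\}$, the difference $D_h$ equals $D_t$, minus this total, plus a sum of $h-t$ independent fair signs. Using $\cosh\kappa\le e^{\kappa^2/2}$, under either law we get

$$\mathbb E\big[e^{\kappa D_h}\mathbf 1\{D_h>0\}\big]\le Ze^{\kappa a_t}\cdot e^{2-\kappa(j/b-\kappa/2)(h-t)}=e^2Ze^{\kappa a_h}.\tag{11}$$

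By Markov's inequality and the trivial bound $1$, each position has $P^\circ$-probability at most $e^2Z\beta_h\le e^2Z^2\rho_h$.

Let $\tilde\rho_h$ be $\rho_h$ times the uniform law on queues. The law of the run's latent state at time $h$ is then at most $e^2Z^2p^{-(g+1)}\tilde\rho_h$.

**Coverage of every policy.** Decompose any policy's occupancy at time $h$ according to the start $t$ of its current run. A given path from $t$ to $h$ has at most the probability it has in the run above, because the policy's action probabilities are at most one. Summing over $t$ bounds the occupancy by $He^2Z^2p^{-(g+1)}\tilde\rho_h$.

For $h\ge1$, the uniform policy has occupancy at least $\tilde\rho_h/2$. At $h=0$ all occupancies agree. By (9), every policy is $(C/A^d)$-covered within an arm.

**Indistinguishability.** The same decomposition, with (10) and (11), gives

$$\Pr(D_T>0)\le He^2Ze^{\kappa a_T}\le\frac1{nH}.$$

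Outside this event, $\sigma u=\sigma v$ at the final step.

An appended block is played only after $gb\ge\ell$ further steps without a reset. Under the uniform policy, this happens for some block with probability at most $HA^{-\ell}\le1/(nH)$.

Both types of arm thus have visible law within $2/(nH)$ of one reference arm, which has two independent fair increments and final reward $\sigma u$.

**The family.** Let the first $d$ actions select one of $A^d$ arms through a deterministic zero-reward tree. In world $i$, arm $i$ is high and the others are low. Every policy is $C$-covered, since the uniform policy enters each arm with probability $A^{-d}$.

Let $\pi_i$ go to arm $i$ and play action 1 everywhere else, and put $\Pi=\{\pi_i\}$. Then $\pi_i$ is optimal in world $i$. In every world, each member of $\Pi$ is $\sigma$-quiet and its $Q$-function depends only on the visible state and action. Let $\mathcal Q$ collect these functions, of which there are at most $A^{2d}$.

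Lift all worlds with random splits and a large common $N$. By Lemma 7, all data laws are within $o(1)$ of one reference law.

Let $p_i$ be the probability that the algorithm's output policy enters arm $i$. It does not depend on the split, because the tree has no latent variables. The suboptimality in world $i$ is at least $(1-p_i)\sigma k$.

Since $\sum_ip_i=1$, some $i$ has $\mathbb E[p_i]\le A^{-d}$ under the reference law. By Markov's inequality, in world $i$ we have $p_i\le A^{-d/2}$ with probability at least $1-A^{-d/2}-o(1)$. This holds on average over the split, and hence for some split. Choosing $d$ and $g$ large and using (7) proves the claim about policy optimization.

For evaluation, take the target $\pi_1$ in worlds 1 and 2. Its returns are $\sigma k$ and $0$, and two functions suffice for realizability. Letting $g$ grow slowly gives the conclusion of Theorem 4. ∎
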